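# Accelerating Steepest Descent in UMD Spaces Using Linear Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when steepest descent in a non-Euclidean norm can be accelerated by extrapolating its iterates, with no gradient averaging and no mirror map. Let $h$ be the norm of the Hilbert transform on functions with values in the parameter space. If $h$ is finite, that is, if the space is UMD, a prediction from a long history gives error $O((\ln T/T)^{1+1/(30h)})$ after $T$ steps on smooth convex losses. We also prove two converses for predictors that have time-independent coefficients and are stable from every bounded history. In $\ell_p$ with $2<p<\infty$, such predictors gain at most a constant factor if their window has fixed length. On a renormed $\ell_2$-sum built from any Banach space $X$, their optimal acceleration exponent is $1+\Theta(1/h(X))$. Hence they give polynomial acceleration on this sum if and only if $X$ is UMD.

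**Keywords:** Accelerated Gradient Methods · Steepest Descent · UMD Spaces

## 1 Introduction

Training is expensive, and the parameters of a model often follow a visible trend. It is therefore tempting to predict where they are going and let the optimizer correct the prediction. Nesky and Stout proposed this as Predictor-Corrector Gradient Descent (PCGD) [20]. They suggested that prediction can be added to other optimizers, and that a long history can outperform the two-point history of Nesterov's Accelerated Gradient (NAG). Their theorem concerns Euclidean gradient steps, where NAG is already optimal, so it cannot confirm either suggestion.

Several optimizers now used in training can be read as steepest descent in a non-Euclidean norm [5]. Such a step depends nonlinearly on the gradient, which breaks the usual analysis of momentum. In this work, we prove versions of both suggestions for these steps on smooth convex losses.

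The deciding quantity is the norm $h$ of the vector-valued Hilbert transform. By convexity, the *future* trend of the iterates is a safe direction to follow, but a predictor knows only the *past* trend. With power-law weights, the two differ by an operator built from the Hilbert transform. This leads to three results.

- If $h<\infty$, a linear predictor raises the convergence exponent from $1$ to $1+1/(30h)$, up to a logarithm (Theorem 1). It needs to know nothing about the norm except a bound on $h$. In $\ell_p$ and Schatten-$p$ norms with $2\le p<\infty$, the gain has the optimal order $1/p$.
- In $\ell_p$ with $2<p<\infty$, stable stationary predictors with a fixed window gain at most a constant factor (Theorem 2). This covers NAG with constant momentum.
- On a renormed $\ell_2$-sum of subspaces of a Banach space $X$, stable stationary predictors of any length cannot exceed the exponent $1+1/(\pi h(X))$ (Theorem 3). Together with Theorem 1, this characterizes UMD spaces.

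Here *stationary* means that the coefficients do not change with time, and *stable* means that successive differences of the iterates tend to zero from every bounded history. Both negative results use exact gradients and exact steepest descent steps.

## 2 Related Work

NAG attains the rate $O(1/T^2)$ in Euclidean space by extrapolating two iterates [21]. PCGD uses a least squares fit to a longer history [20], and Regularized Nonlinear Acceleration chooses its weights adaptively [25]. Terminal and periodic extrapolation give lower-order or constant-factor gains for Euclidean gradient descent [17, 19]. Under relative gradient errors, acceleration is known to survive sufficiently small errors [26], while the rate $O(1/T^2)$ is lost at any fixed error level [27].

In other norms, accelerated methods accumulate gradients in the dual space and map the sum back through a regularizer [1, 2, 10, 22]. They attain the optimal exponent $1+2/p$ on $\ell_p$ balls for $p\ge2$ [10, 13]. We do not improve this oracle complexity. Our question is what can be done from the iterates alone. To our knowledge, neither dimension-free acceleration of non-Euclidean steepest descent by extrapolation, nor a geometric criterion for it, was known.

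The proofs use several earlier ideas. The prediction weights are fractional differences [18], compressed by sums of exponentials [6]. Comparing an iterate with future iterates corresponds to a noncausal Zames–Falb multiplier [15, 28]. Disproving acceleration by a persistent orbit follows Goujaud et al. [12]. We also use Wiener–Hopf factorization [4] and transference [9]. Geiss et al. bound the Hilbert transform by other odd multipliers [11].

## 3 Methodology

Let $E$ be a real reflexive Banach space. We call a loss $L:E\to\mathbb R$ *admissible* if it is convex and differentiable, attains its minimum $L^*$, and satisfies
$$L(z+d)\le L(z)+\langle\nabla L(z),d\rangle+\tfrac12\|d\|^2 .$$
Thus the smoothness constant is normalized to one. A loss has *quadratic growth* $\kappa\ge1$ if $L(\theta)-L^*\ge\operatorname{dist}(\theta,\arg\min L)^2/(2\kappa)$ for all $\theta$.

At iteration $t$, the predictor proposes a point $z_t$. Steepest descent corrects it to
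$$\theta_t=z_t+d_t,\qquad d_t\in\arg\min_d\ \langle\nabla L(z_t),d\rangle+\tfrac12\|d\|^2. \tag{1}$$
Here $\|d_t\|=\|\nabla L(z_t)\|_*$ and $L(\theta_t)\le L(z_t)-\frac12\|d_t\|^2$. Convexity gives $L(z_t)\le L(u)+\|d_t\|\,\|u-z_t\|$, and therefore
$$L(\theta_t)+\tfrac14\|\theta_t-z_t\|^2\le L(u)+\|u-z_t\|^2\qquad\text{for all }u\in E. \tag{2}$$
Our upper bound uses only (2). It also covers the proximal step $\theta_t\in\arg\min_u L(u)+\frac12\|u-z_t\|^2$ on nonsmooth or constrained convex losses.

For $0<\delta<1$, define weights by $1-(1-w)^\delta=\sum_{k\ge1}c_kw^k$. Then $c_1=\delta$ and $c_{k+1}=c_k(k-\delta)/(k+1)$, so the weights are positive, decrease, and sum to one. Given a forgetting rate $r\in(0,\frac12]$ and $\lambda\in\{1,1-r\}$, we predict
$$\begin{aligned}v_t&=\theta_t-\theta_0-\lambda(\theta_{t-1}-\theta_0),\\ z_t&=\theta_0+\lambda(\theta_{t-1}-\theta_0)+\sum_{k\ge1}c_k(1-r)^kv_{t-k}.\end{aligned} \tag{3}$$
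With $\lambda=1$, the predicted step is a weighted sum of the earlier steps. The choice $\lambda=1-r$ adds weight decay toward $\theta_0$. The points $(\theta_t)_{t\le0}$ form the *history*, which is *constant* if they all equal $\theta_0$.

Let $h(E)\ge1$ be the norm on $L^2(\mathbb R;E)$ of the Hilbert transform, the singular integral with kernel $1/(\pi x)$. It equals the norm of the multiplier $-i\operatorname{sgn}(j)$ on $L^2(\mathbb T;E)$ [14, Ch. 5]. It is finite exactly when $E$ has the unconditional martingale difference (UMD) property [7, 8], and such spaces are reflexive.

**Theorem 1.** *Let $h(E)<\infty$ and $0<\delta\le1/(30h(E))$. Let $L:E\to\mathbb R\cup\{\infty\}$ be convex with a minimizer $\theta^*$, and let $e_0=L(\theta_0)-L^*$ be finite. Run predictor (3) with any corrector satisfying (2).*

*(a) Let $T\ge9$, $r=2\ln T/T$ and $\lambda=1-r$. From a constant history,*
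$$L(\theta_T)-L^*\le\big(e_0+9\|\theta_0-\theta^*\|^2\big)\Big(\frac{2\ln T}{T}\Big)^{1+\delta}.$$

*(b) Let $\lambda=1$, let the history be bounded, and put $V=\sup_{t\le0}\|\theta_t-\theta_{t-1}\|$. Then $\sum_{t\ge1}\|\theta_t-\theta_{t-1}\|^2<\infty$. If $L$ has quadratic growth $\kappa$ and $r=(500\kappa)^{-1/(1+\delta)}$, then for all $T\ge1$,*
$$L(\theta_T)-L^*\le r^{-\delta}\big(2e_0+8V^2/r\big)(1-r)^T .$$

*(c) From a constant history, both loss bounds also hold for a modification of (3) that stores $O(\log^2(1/r))$ vectors.*

For $\ell_p$ and the Schatten class $S_p$, one has $h=O(p^*)$, where $p^*=\max\{p,p/(p-1)\}$ [14, 24]. Admissible losses have $e_0\le\frac12\|\theta_0-\theta^*\|^2$. This gives a dimension-free rate.

**Corollary 1.** *There is a universal $c>0$ such that, in $\ell_p$ or $S_p$ with $1<p<\infty$, steepest descent with the predictor of Theorem 1(a) and $\delta=c/p^*$ satisfies*
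$$L(\theta_T)-L^*\le10\|\theta_0-\theta^*\|^2(2\ln T/T)^{1+c/p^*}$$
*for every admissible loss and every $T\ge9$.*

Theorem 1 is proved in Appendix A.

## 4 Relationship to Nesterov's Accelerated Gradient

A *stationary predictor* has the form
$$z_t=\sum_{k\ge1}a_k\theta_{t-k},\qquad a_k\in\mathbb R,\quad \sum_k|a_k|<\infty,\quad\sum_ka_k=1. \tag{4}$$
It has *window* $m$ if $a_k=0$ for $k>m$. NAG with constant momentum has window two. The sliding least squares fit in [20, Sect. 4], with a fixed prediction length, has a finite window. Predictor (3) with $\lambda=1$ is stationary and has an infinite window.

We pair (4) with the exact corrector (1). The predictor is *stable on $E$* if $\theta_t-\theta_{t-1}\to0$ in every run on an admissible loss from a bounded history. It has *rate $r\in(0,1)$ at $\kappa$* if $L(\theta_t)-L^*=O((1-r)^t)$ in every such run on a loss with quadratic growth $\kappa$. The implied constant may depend on the run, and the coefficients may be tuned to $\kappa$.

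Plain steepest descent is stable and has a rate of order $1/\kappa$. On strongly convex Euclidean problems, NAG improves this to $1/\sqrt\kappa$. In $\ell_p$ with $p>2$, no fixed window improves the order at all.

**Theorem 2.** *Let $2<p<\infty$ and $m\ge1$. There is a constant $C_{p,m}$ such that any stationary predictor with window $m$ that is stable on $\ell_p$ and has rate $r$ at $\kappa$ satisfies $r\le C_{p,m}/\kappa$.*

By Theorem 1(b), a long history gives a stable predictor on the same space with a rate of order $\kappa^{-1/(1+c/p)}$. It therefore beats every stable tuning of constant-momentum NAG by a power of $\kappa$. Theorem 2 is proved in Appendix B.

## 5 Optimality Results

### 5.1 The Spaces $\ell_p$ and $S_p$

For $p\ge2$, the gain $c/p$ in Corollary 1 cannot exceed $2/p$. This holds for any predictor, even an adaptive one, that starts from a constant history and stays in the affine span of the iterates. We recall the standard chain argument, in the style of [13].

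Put $\theta_0=0$, $n=T+1$, $p'=p/(p-1)$ and $b_i=2(p-1)(2n-i)$. Define
$$L(x)=\max\Big\{\sum_{i=1}^ny_i(b_i-x_i)-\frac{p-1}2\|y\|_{p'}^2:\ y\ge0,\ \sum_iy_i\le1\Big\}.$$
The penalty is 1-strongly convex in $\ell_{p'}$ [3], so $L$ is admissible, with $L^*=L(b)=0$. The partial derivatives of the penalty lie in $[0,p-1]$ on the feasible set. If $x_i=x_j=0$ with $i<j$, the maximizer has $y_j=0$, since otherwise moving mass from $j$ to $i$ would improve it.

Thus each step reaches at most one new coordinate, and $L(\theta_T)\ge b_n-(p-1)/2\ge(p-1)n$. Since $\|b\|_p\le4(p-1)n^{1+1/p}$,
$$L(\theta_T)-L^*\ge\frac{\|\theta_0-b\|_p^2}{16(p-1)(T+1)^{1+2/p}}.$$
Applying $L$ to the diagonal of a matrix gives the same bound in $S_p$.

### 5.2 General Norms

Define the *acceleration exponent* $\beta(E)$ as the supremum of all $\beta\ge1$ with the following property: for some $c>0$ and every large $\kappa$, there is a stationary predictor that is stable on $E$ and has rate $c\kappa^{-1/\beta}$ at $\kappa$. Theorem 1(b) gives $\beta(E)\ge1+1/(30h(E))$.

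The constant $h$ does not increase under subspaces or $\ell_2$-sums, and it changes by a bounded factor under renorming. We state the converse for a space that allows these operations. Given a nonzero Banach space $X$, let $E_X$ be the $\ell_2$-sum of all spaces $(\ell_2(Y),N)$, where

- $Y$ is a nonzero finite-dimensional subspace of $X$, and
- $N$ is a norm on $\ell_2(Y)$ with $\frac12\|\cdot\|\le N\le2\|\cdot\|$.

The space $E_X$ is reflexive, and $h(E_X)\le4h(X)$ by Fubini's theorem.

**Theorem 3.** *For every nonzero Banach space $X$, with the convention $1/\infty=0$,*
$$1+\frac1{120\,h(X)}\le\beta(E_X)\le1+\frac1{\pi\,h(X)} .$$
*In particular, $\beta(E_X)>1$ if and only if $X$ is UMD.*

The proof is in Appendix C. It follows that extrapolating iterates and averaging gradients have different geometric requirements.

**Corollary 2.** *There is a reflexive space $E$ with $\beta(E)=1$ on which Nesterov's mirror method attains the rate $O(1/T^2)$ for all admissible losses.*

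*Proof.* Let $X$ be the $\ell_2$-sum of the finitely iterated spaces $\ell_{3/2}(\ell_2(\ell_{3/2}(\cdots)))$. Their UMD constants are unbounded [23], so $\beta(E_X)=1$. The lattice $X$ is $\frac32$-convex and 2-concave with constants one, so it has modulus of convexity of power type two [16, Thm. 1.f.1]. Hence $E_X$ has an equivalent norm whose square is strongly convex. The method of [22] applies with this regularizer. ∎

## 6 Conclusion

Linear prediction from a long history accelerates steepest descent on smooth convex losses in every UMD space, using polylogarithmically many stored vectors. Among stable stationary predictors, an unbounded window is necessary in $\ell_p$ for $2<p<\infty$, and the Hilbert transform determines the best gain on $E_X$ up to a universal factor.

Theorems 2 and 3 allow the initial history to be chosen adversarially. They do not cover time-varying coefficients, such as the periodic predictions of PCGD. Whether such coefficients can give polynomial acceleration on $E_X$ when $X$ is not UMD remains open. We make no claim about stochastic gradients or nonconvex losses.

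## Appendix A: Proof of Theorem 1

Throughout the appendices, $S$ is the shift $(Sx)_t=x_{t-1}$. In this appendix, $h=h(E)$.

**Lemma 1.** *For $0<\rho<1$, the operator $K=\sum_{k\ne0}\rho^{|k|}S^k/k$ has norm at most $5h$ on $\ell_2(\mathbb Z;E)$.*

*Proof.* Apply $\pi$ times the Hilbert transform to a function that is constant on unit cells, and average the result over each cell. This is a convolution of norm at most $\pi h$. Its kernel is odd, and for $k\ge1$ it equals
$$\int_{-1}^1\frac{1-|x|}{k+x}\,dx=(k+1)\ln(k+1)-2k\ln k+(k-1)\ln(k-1).$$
This is at least $1/k$ by Jensen's inequality. By telescoping, the excesses over $k\ge1$ sum to one minus Euler's constant, which is less than $\frac12$. So the kernel $1/k$ has norm at most $\pi h+1\le5h$.

Now cut each edge of $\mathbb Z$ independently with probability $1-\rho$, and keep only the matrix entries within a connected block. This does not increase the norm, and the expected matrix is $K$. ∎

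Translate so that $\theta_0=0$. Fix $T$ and $\eta\in\{1,1-r\}$, and put $\|x\|_\eta^2=\sum_{t=1}^T\eta^{-t}\|x_t\|^2$. We allow an error $\varepsilon_t$ in the prediction, which will also carry the contribution of the history:
$$z_t=\lambda\theta_{t-1}+\sum_{k=1}^{t-1}c_k(1-r)^kv_{t-k}+\varepsilon_t .$$
Write $d_t=\theta_t-z_t$, $e_t=L(\theta_t)-L^*$, $\Delta_t=e_t-\lambda e_{t-1}$ and $s=1/(1+\delta)$. Also define
$$c_k'=c_k\Big(\frac{1-r}\eta\Big)^k,\qquad q_t=1-\sum_{k<t}c_k(1-r)^k,\qquad\gamma_t=s(1-\lambda)\Big(1-\sum_{k\le T-t}c'_k\Big).$$
The $c'_k$ decrease, and $q_t$ decreases from $1$ to $r^\delta$.

**Lemma 2.** *Under the assumptions of Theorem 1,*
$$s\sum_{t=1}^T\eta^{-t}q_t\Delta_t+\tfrac18\|d\|_\eta^2\le7\|\varepsilon\|_\eta^2+4\|\theta^*\|^2\|\gamma\|_\eta^2. \tag{5}$$

*Proof.* Set $v_t=0$ outside $[1,T]$. Define the deviations from the past and future trends,
$$\alpha_t=v_t-\sum_{k\ge1}c_k(1-r)^kv_{t-k},\qquad b_t=v_t-\sum_{k\ge1}c'_kv_{t+k}.$$
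For $1\le t\le T$ we have $\alpha_t=d_t+\varepsilon_t$.

*The two deviations are close.* Put $\rho=(1-r)/\sqrt\eta$, and let a tilde denote multiplication by $\eta^{-t/2}$. Then
$$\tilde\alpha=(I-\rho S)^\delta\tilde v,\qquad\tilde b=(I-\rho S^{-1})^\delta\tilde v=\exp(\delta K)\tilde\alpha .$$
By Lemma 1,
$$\|I-s\exp(\delta K)\|\le\delta+\exp(5\delta h)-1\le\tfrac1{30}+\exp(\tfrac16)-1<\tfrac14 .$$
Hence $\sum_{t\in\mathbb Z}\|\tilde\alpha_t-s\tilde b_t\|^2\le\frac1{16}\sum_{t\in\mathbb Z}\|\tilde\alpha_t\|^2$. We have $\alpha_t=0$ for $t\le0$ and $b_t=0$ for $t>T$. So for each $t\notin[1,T]$, the term on the left is at least the term on the right. Dropping these terms gives
$$\|\alpha-sb\|_\eta\le\tfrac14\|\alpha\|_\eta. \tag{6}$$

*The future trend gives a comparison point.* For $1\le t\le T$, let $u_t=\theta_t-sb_t+\gamma_t\theta^*$. Expanding $v_j=\theta_j-\lambda\theta_{j-1}$ gives the following coefficients:

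- $s\lambda$ on $\theta_{t-1}$, and $\gamma_t$ on $\theta^*$;
- at least $1-s-s\delta=0$ on $\theta_t$;
- $s(c'_k-\lambda c'_{k+1})$ on $\theta_{t+k}$ for $1\le k<T-t$;
- $sc'_{T-t}$ on $\theta_T$, if $t<T$.

They are nonnegative and sum to one. By convexity,
$$L(u_t)-L^*\le e_t-s\Big(\Delta_t-\sum_{k\le T-t}c'_k\Delta_{t+k}\Big).$$
Insert $u=u_t$ in (2), multiply by $\eta^{-t}$, and sum. The coefficient of $\Delta_t$ is $s\eta^{-t}q_t$, so
$$s\sum_{t=1}^T\eta^{-t}q_t\Delta_t+\tfrac14\|d\|_\eta^2\le\|u-z\|_\eta^2 .$$
Since $u_t-z_t=(\alpha_t-sb_t)-\varepsilon_t+\gamma_t\theta^*$, inequality (6) gives
$$\|u-z\|_\eta\le\tfrac14\|d\|_\eta+\tfrac54\|\varepsilon\|_\eta+\|\theta^*\|\,\|\gamma\|_\eta .$$
Now apply $(x_1+x_2+x_3)^2\le2x_1^2+4x_2^2+4x_3^2$. ∎

We also record that $\sum_kc_k\rho^k=1-(1-\rho)^\delta$ implies
$$\|v\|_\eta\le(1-\rho)^{-\delta}\|d+\varepsilon\|_\eta. \tag{7}$$

**Part (a).** Take $\eta=\lambda=1-r$ and $\varepsilon=0$. Since $q_t$ decreases and $e_t\ge0$, summation by parts gives
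$$\sum_t\eta^{-t}q_t\Delta_t\ge\eta^{-T}r^\delta e_T-e_0 .$$
Moreover $1-\sum_{k\le n}c_k=\prod_{k\le n}(1-\delta/k)\le(n+1)^{-\delta}$. Splitting the next sum at $n+1=1/r$,
$$\|\gamma\|_\eta^2\le s^2r^2\eta^{-T}\sum_{n\ge0}\frac{(1-r)^n}{(n+1)^{2\delta}}\le s^2\eta^{-T}r^{1+2\delta}\Big(\frac1{1-2\delta}+1\Big).$$
As $\delta\le1/30$, inequality (5) yields $e_T\le(1-r)^Tr^{-\delta}e_0+9\|\theta^*\|^2r^{1+\delta}$. For $r=2\ln T/T$ we have $(1-r)^T\le T^{-2}\le r^2$, which proves (a).

**Part (b).** Now $\gamma=0$. The history contributes $\|\varepsilon_t\|\le V(1-r)^t$, so $\|\varepsilon\|_\eta^2\le V^2/r$ for either value of $\eta$.

First take $\eta=1$. Summation by parts gives $\sum_tq_t\Delta_t\ge-e_0$. Then (5) and (7) bound $\sum_{t=1}^T\|v_t\|^2$ uniformly in $T$.

Next assume quadratic growth. In (2), take $u=\theta_t+\tau(\bar\theta-\theta_t)$ with $\tau=1/(8\kappa)$, and take the infimum over minimizers $\bar\theta$. This gives $\tau e_t+\frac14\|d_t\|^2\le2\|d_t\|^2+4\tau^2\kappa e_t$, that is,
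$$e_t\le28\kappa\|d_t\|^2. \tag{8}$$
Take $\eta=1-r$ and $A_t=\eta^{-t}q_t$. Since the $c_k$ decrease, $q_t\le r^\delta+c_t\eta^t/r$. Therefore
$$A_{t+1}-A_t=\eta^{-t-1}(rq_t-c_t\eta^t)\le2r^{1+\delta}\eta^{-t}=\frac{\eta^{-t}}{250\kappa}.$$
Summation by parts and (8) give
$$\sum_tA_t\Delta_t\ge\eta^{-T}r^\delta e_T-2e_0-\tfrac{28}{250}\|d\|_\eta^2 .$$
Since $\frac{28}{250}<\frac18-\frac1{100}$ and $7/s\le8$, inequality (5) proves (b).

**Part (c).** Take $\eta=1-r$, so that $\rho=\sqrt{1-r}\le1-r/2$. The beta integral gives
$$c_k=\int_0^1x^{k-1}\,d\nu(x),\qquad d\nu=\frac{\sin\pi\delta}\pi x^{-\delta}(1-x)^\delta dx,$$
where $\nu$ has mass $\delta$. Partition $[0,1]$ into $O(\log(1/r))$ intervals $[y-\ell,y]$ with $\ell\le(1/\rho-y)/2$. On each interval, replace $x^{k-1}$ by its polynomial interpolant at $m$ fixed distinct nodes. The interpolation errors, weighted by $\rho^k$, sum to at most
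$$\sum_{k>m}\rho^k\binom{k-1}my^{k-1-m}\ell^m=\frac{\ell^m}{(1/\rho-y)^{m+1}}\le\frac{2^{1-m}}r .$$
For $m=O(\log(1/r))$, the resulting weights $\hat c_k$ satisfy $\sum_k|\hat c_k-c_k|\rho^k\le r/100$. They are a linear combination of $O(\log^2(1/r))$ geometric sequences, and each such sequence is implemented by one running sum.

Using $\hat c_k$ in (3) creates an error with $\|\varepsilon\|_\eta\le\frac r{100}\|v\|_\eta\le\frac1{50}\|d+\varepsilon\|_\eta$, by (7). Thus $7\|\varepsilon\|_\eta^2\le\frac1{100}\|d\|_\eta^2$. The proofs of both loss bounds leave this much of (5) unused. ∎

## Appendix B: Proof of Theorem 2

For a stationary predictor, put $D(w)=1-\sum_ka_kw^k$. Then $D(0)=1$ and $D(1)=0$.

**Lemma 3.** *Let $E$ be $\ell_p$ or $E_X$, and let the predictor be stable on $E$. Then $D(w)\notin(-\infty,0]$ whenever $|w|\le1$ and $w\ne1$. If the predictor also has rate $r$ at $\kappa>1$, then*
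$$0<D(1-r/4)\le\frac8{\kappa-1}. \tag{9}$$

*Proof.* Each space has a scalar coordinate $x_1$ on which the loss $\mu x_1^2/2$, for $0\le\mu<1$, produces the recurrence $\theta_t=(1-\mu)\sum_ka_k\theta_{t-k}$. In $E_X$, use a summand with $\dim Y=1$ and its natural norm.

If $D(w)=-\mu/(1-\mu)$, then $w^{-t}$ solves this recurrence and is bounded for $t\le0$. For $t\ge1$ its successive differences have modulus at least $|1-w|$. So its real or imaginary part contradicts stability.

Now let $1/\kappa\le\mu<1$, and start from $\theta_0=1$ and $\theta_t=0$ for $t<0$. Then
$$\sum_{t\ge0}\theta_tw^t=\frac1{\mu+(1-\mu)D(w)} .$$
The rate assumption makes this series analytic for $|w|<1+r/2$. Hence $D$ continues meromorphically to that disc and omits the ray $(-\infty,-1/(\kappa-1)]$. It has no poles, because near a pole it would take every large value.

Thus $F=(D+1/(\kappa-1))^{1/2}$ has positive real part there. Harnack's inequality on $|w-1|<r/2$ gives $F(1-r/4)\le3F(1)$, which is (9). ∎

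Let $\Omega=(\mathbb Z\setminus\{0\})\cup\{\infty\}$ be the one-point compactification, with the conventions $S^\infty=0$ and $w^\infty=0$. We use the following form of Hahn–Banach. *If a convex cone of continuous functions on a compact space contains no strictly positive function, then some probability measure gives every member a nonpositive integral.*

**A consequence of stability.** Put $C=p-1$, and let $\phi(d)=|d|^{p-2}d$ act coordinatewise. For $x\in\ell_p(\mathbb Z)$, define
$$d=D(S)x,\qquad z=x-d,\qquad\xi=z+Cd,\qquad f_x(k)=-\langle\phi(d),(I-S^k)\xi\rangle .$$
Each $f_x$ is continuous on $\Omega$. Finite sums of these functions form a convex cone. Each sum is given by the same formula for a vector $x$ in finitely many disjoint copies of $\ell_p(\mathbb Z)$, a space isometric to $\ell_p$.

Suppose one sum is strictly positive. Put $\theta_t=S^{-t}x$, and define $z_t,d_t,\xi_t$ by the same shift. These points satisfy (4). Let $\mathcal K$ be the closed convex hull of the $\xi_t$. Positivity implies the optimality condition for $\xi_t$ to be the nearest point of $\mathcal K$ to $z_t$.

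The loss $\operatorname{dist}(\cdot,\mathcal K)^2/(2C)$ is admissible, because $\frac12\|\cdot\|_p^2$ is $C$-smooth [3]. Its steepest descent step at $z_t$ is $(\xi_t-z_t)/C=d_t$. So $(\theta_t)$ is a run in which $\|\theta_t-\theta_{t-1}\|$ is a positive constant, contradicting stability.

Consequently, every stable predictor has a probability measure $\nu$ on $\Omega$ such that
$$\langle\phi(d),\Psi(S)\xi\rangle\ge0\quad\text{for all finitely supported }x,\qquad\Psi(w)=\sum_{k\in\Omega}\nu_k(1-w^k). \tag{10}$$

**Passing to a limit.** Suppose the theorem fails. Then there are stable predictors $D_n$ with window $m$ and rates $r_n$ at $\kappa_n$, with $\kappa_nr_n\to\infty$. By decreasing $r_n$, we may assume $r_n\to0$.

The polynomials $D_n$ have $D_n(0)=1$ and no zeros in the open unit disc, so their coefficients are bounded. Pass to a subsequence on which $D_n\to D$ and the measures converge weakly. Inequality (10) holds for the limits. By (9), $D_n(1-r_n/4)/r_n\to0$, so $D$ has a zero of order at least two at $w=1$. Also $D\ge0$ on $(0,1)$.

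Put $Z=\Psi\cdot(1/D+C-1)$. Let $d$ be a real trigonometric sum whose frequencies avoid the zeros of $D$, and let $x$ be the trigonometric sum with $D(S)x=d$. Apply (10) to $x\mathbf 1_{[1,n]}$, divide by $n$, and let $n\to\infty$. This gives
$$\operatorname{Mean}_t\big[\phi(d_t)\,(Z(S)d)_t\big]\ge0. \tag{11}$$
We test (11) twice, with $\omega$ small and $\omega/\pi$ irrational.

**First test.** The choice $d_t=\cos\omega t$ gives $\operatorname{Re}Z(e^{i\omega})\ge0$.

**Second test.** Choose a prime $P\ge3$ such that $D$ vanishes at no $P$-th root of unity other than $1$. Let $\chi_t$ repeat the pattern $(P-1,-1,\dots,-1)$ with period $P$. Then $\chi$ has mean zero, while $\phi(\chi)$ has positive mean because $p>2$. Take
$$d_t=(2+\cos\omega t)\chi_t+a\cos(\omega t+\varphi).$$
The image of the first term under $Z(S)$ is bounded uniformly in small $\omega$. Choose $\varphi$ so that the image of the second term is $-a|Z(e^{i\omega})|\cos\omega t$. By equidistribution,
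$$\operatorname{Mean}[\phi(d_t)\cos\omega t]=\operatorname{Mean}[\phi(\chi_t)]\cdot\frac1{2\pi}\int_0^{2\pi}(2+\cos y)^{p-1}\cos y\,dy+O(a),$$
uniformly in $\omega$ and $\varphi$. For a fixed small $a>0$, this is bounded below by a positive constant. So (11) shows that $Z(e^{i\omega})$ stays bounded as $\omega\to0$. By continuity, both conclusions hold for all small $\omega\neq0$.

**The contradiction.** Boundedness of $Z$ gives $\Psi=O(|D|)=O(\omega^2)$. Since
$$\operatorname{Re}\Psi(e^{i\omega})=\nu_\infty+\sum_{k\ne\infty}\nu_k(1-\cos k\omega),$$
Fatou's lemma gives $\nu_\infty=0$ and $0<m_2:=\sum_kk^2\nu_k<\infty$. The bound on $\operatorname{Im}\Psi$ then forces $\sum_kk\nu_k=0$, so $\Psi(e^{i\omega})\sim m_2\omega^2/2$.

The zero of $D$ therefore has order exactly two, with $D(w)\sim c(1-w)^2$ and $c>0$. Hence $Z(e^{i\omega})\to-m_2/(2c)<0$, contradicting the first test. ∎

## Appendix C: Proof of Theorem 3

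The lower bound follows from Theorem 1(b) if $h(X)<\infty$, and from plain steepest descent otherwise. For the upper bound, fix a nonzero finite-dimensional $Y\subset X$. Since $h(X)=\sup_Yh(Y)$, it suffices to prove $\beta(E_X)\le1+1/(\pi h(Y))$.

For an integrable function $F$ on the unit circle with Fourier coefficients $F_k$, put
$$\Lambda_\rho(F)=\sum_{k\ge1}F_k\rho^k,\qquad0<\rho<1 .$$
Let $\mathcal M$ be the set of bounded functions $M$ on the circle that have real Fourier coefficients, are continuous away from $w=1$, and satisfy $\|M(S)\|\le1$ on $\ell_2(\mathbb Z;Y)$. Logarithms are principal unless stated otherwise.

We show that a fast stable predictor yields an $M\in\mathcal M$ with large $\Lambda_\rho(M)$, and that $h(Y)$ limits this quantity.

**Lemma 4.** *Let $\Theta(w)=m-\sum_{k\ne0}b_kw^k$, with $b_k$ real, $m>0$ and $\sum|b_k|\le m$. Then $\log\Theta$ is integrable and*
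$$\ln(1-\rho)\le\Lambda_\rho(\log\Theta)\le\ln2 .$$

*Proof.* This is the Wiener–Hopf argument [4]. Scale so that $m=1$, write $b=1-\Theta$, and let $\|\cdot\|_1$ be the $\ell_1$ norm of the coefficients. First suppose $\|b\|_1<1$.

Put $u_0=1$, and split $bu_{j-1}=u_j+v_j$ into its nonpositive and positive powers. Then $\|u_j\|_1+\|v_j\|_1\le\|b\|_1\|u_{j-1}\|_1$. So $u=\sum_{j\ge0}u_j$ and $v=\sum_{j\ge1}v_j$ converge, with $\|v\|_1\le\|b\|_1<1$ and $\Theta u=1-v$.

Thus $u$ has no zeros on the circle and has winding number zero. Since $u$ contains only nonpositive powers, so does a continuous logarithm of $u$. Therefore $\Lambda_\rho(\log\Theta)=\ln(1-v(\rho))$, and $|v(\rho)|\le\rho$.

If $\|b\|_1=1$, apply this to $\Theta+\tau$ and let $\tau\downarrow0$. Dominated convergence applies, because for every $k$,
$$|\Theta(e^{i\omega})+\tau|\ge\operatorname{Re}\Theta(e^{i\omega})\ge|b_k|-b_k\cos k\omega . \qquad∎$$

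**Lemma 5.** *There is a constant $C$, depending only on $Y$, with the following property. For every predictor that is stable on $E_X$, there is an $M\in\mathcal M$ with*
$$\Lambda_\rho(M)\ge\ln\frac{1-\rho}{2C\,D(\rho)}\qquad\text{for all }0<\rho<1 .$$

*Proof.* Choose a Euclidean norm on $Y^*$ with $\|g\|\le|g|\le B\|g\|$. Its dual norm on $Y$ satisfies $|x|\le\|x\|$. Let $R:Y^*\to Y$ be the Riesz map, so that $\langle g,Rg\rangle=|g|^2$. Extend these to $\ell_2$-sums, and put $\epsilon=1/(8B^2)$ and $C=4/\epsilon$.

For $x\in\ell_2(\mathbb Z;Y)$ and $g\in\ell_2(\mathbb Z;Y^*)$, define
$$d=D(S)x,\qquad z=x-d,\qquad\xi=z+Cd,\qquad d'=d-\epsilon Rg .$$
For $k\in\Omega$, define
$$f_k^\pm=\langle g,(I\pm S^k)d'\rangle,\qquad f_k^0=-\langle g,(I-S^k)\xi\rangle,\qquad f_*=\langle g,d'\rangle-\tfrac14\big(\|g\|^2+\|d\|^2\big).$$
Together these form a continuous function on three copies of $\Omega$ and one extra point. Finite sums of such functions form a convex cone. Each sum comes from a pair $(x,g)$ over a finite $\ell_2$-sum of copies of $\ell_2(\mathbb Z;Y)$, a space isometric to $\ell_2(Y)$.

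*Step 1: no sum is strictly positive.* Suppose one is. We build a norm and a loss on which the predictor is unstable.

Since $f_*>0$, we can rescale so that $\langle g,d\rangle=1$, and then $\|g\|,\|d\|<2$. The $f_k^\pm$ have a positive minimum, and $\langle g,(I\pm S^k)Rg\rangle\ge0$. Hence $\sup_{k\ne0}|\langle g,S^kd\rangle|<1$.

Put $\theta_t=S^{-t}x$, and define $z_t,d_t,g_t$ by the same shift. These points satisfy (4). Let $N$ be the norm whose unit ball is the closed convex hull of the points $\pm d_t$ and the original ball of radius $\frac12$. Then $\frac12\|\cdot\|\le N\le2\|\cdot\|$.

The functional $g_t$ equals one at $d_t$, and its supremum over all the other generators is less than one. So $d_t$ is its unique maximizer on the unit ball of $N$. Equivalently, $d_t$ is the unique steepest descent step for the gradient $-g_t$.

Now put $y=z+4Rg=\xi-Cd'$ and $y_t=S^{-t}y$. For every $k\ne0$,
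$$\langle g,(I-S^k)y\rangle=-f_k^0-Cf_k^-<0 .$$
So $y_t$ is the Euclidean projection of $z_t$ onto the closed convex hull $\mathcal K$ of all the $y_j$. The loss $L=\frac18\operatorname{dist}_{|\cdot|}(\cdot,\mathcal K)^2$ therefore has $\nabla L(z_t)=-g_t$. It is admissible for $N$, since $|\cdot|\le2N$.

Thus $(\theta_t)$ is a run in a summand of $E_X$. It is also a run in $E_X$, for the loss that depends only on that summand. Its successive differences do not tend to zero, contradicting stability.

*Step 2: the separating measure.* Hahn–Banach now gives nonnegative weights $\nu_k^\pm,\nu_k^0,\nu_*$ of total mass one. Put
$$\Phi(w)=\nu_*+\sum_{k,\pm}\nu_k^\pm(1\pm w^k),\qquad\Psi(w)=\sum_k\nu_k^0(1-w^k),\qquad G=\frac1D+C-1 .$$
For all $x$ and $g$,
$$\langle g,\Phi(S)d'-\Psi(S)\xi\rangle\le\tfrac{\nu_*}4\big(\|g\|^2+\|d\|^2\big). \tag{12}$$
Both $\Phi$ and $\Psi$ have nonnegative real part. By Lemma 3, $G$ is continuous and avoids $(-\infty,0]$ on the closed disc minus $\{1\}$. We claim that neither $\Phi$ nor $\Psi$ vanishes identically, and that some $M\in\mathcal M$ satisfies
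$$M=\log\Psi+\log G-\log\Phi\quad\text{almost everywhere.} \tag{13}$$

Suppose first that $\nu_*=0$. Scaling $x$ in (12) gives $\Phi(S)d=\Psi(S)\xi$ for all $x$, so $\Phi=\Psi G$. The weights are not all zero, so neither function vanishes identically. By Lemma 4, both are nonzero almost everywhere. There $\arg\Psi+\arg G-\arg\Phi$ is a multiple of $2\pi$ with absolute value less than $2\pi$. Hence (13) holds with $M=0$.

Suppose next that $\nu_*>0$. By a Neumann series, the coefficients of $1/\Phi$ have $\ell_1$ norm at most $1/\nu_*$. In (12), substitute $g=\nu_*(\Phi(S)^{-1})^*g'$, so that $\|g\|\le\|g'\|$. Dividing by $\nu_*$ and using $\epsilon\langle g',Rg\rangle\le\frac18\|g'\|^2$, we get
$$\langle g',d-\Phi(S)^{-1}\Psi(S)\xi\rangle\le\tfrac38\|g'\|^2+\tfrac14\|d\|^2 .$$
Maximizing over $\|g'\|=\|d\|$ gives
$$\|d-\Phi(S)^{-1}\Psi(S)\xi\|\le\tfrac58\|d\| .$$

Put $Z=\Psi G/\Phi$. Restricting to sequences with values on one line and using Parseval's identity shows $|1-Z|\le\frac58$ away from $w=1$. Since $Y$ is finite-dimensional, $Z(S)$ is bounded and $D(S)$ has dense range. Therefore $\|I-Z(S)\|\le\frac58$ on all of $\ell_2(\mathbb Z;Y)$. Define
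$$M=-\sum_{j\ge1}\frac{(1-Z)^j}j .$$
Then $\|M(S)\|\le\ln\frac83<1$, so $M\in\mathcal M$.

Away from $w=1$, the functions $\Phi$, $G$ and $\Psi=Z\Phi/G$ are continuous and avoid $(-\infty,0]$. So the two sides of (13) differ by a constant multiple of $2\pi i$. Both are real at $w=-1$, which proves (13).

*Step 3: evaluating $\Lambda_\rho$.* The function $\log G$ is analytic in the disc with bounded imaginary part, so it lies in the Hardy space $H^2$. Hence
$$\Lambda_\rho(\log G)=\ln\frac{G(\rho)}{G(0)}\ge\ln\frac1{C\,D(\rho)} .$$
Apply Lemma 4 to $\Psi$ and $\Phi$ in (13). ∎

**Lemma 6.** *As $\rho\uparrow1$, uniformly over $M\in\mathcal M$,*
$$\Lambda_\rho(M)\le\Big(\frac1{\pi h(Y)}+o(1)\Big)\ln\frac1{1-\rho} .$$

*Proof.* Put $\sigma=1-\rho$ and $b(\omega)=\operatorname{Im}M(e^{i\omega})$, with $b=0$ on $2\pi\mathbb Z$. Since $|M|\le1$, the Poisson integral gives $|\sum_{k\ge1}(M_k+M_{-k})\rho^k|\le2$. For the odd part,
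$$\sum_{k\ge1}(M_k-M_{-k})\rho^k=\frac2\pi\int_0^\pi b(\omega)\frac{\rho\sin\omega}{1-2\rho\cos\omega+\rho^2}\,d\omega .$$
This kernel differs from $\mathbf 1_{[\sigma,1]}(\omega)/\omega$ by a function of bounded $L^1(0,\pi)$ norm. Thus
$$\Lambda_\rho(M)=\frac J\pi+O(1),\qquad J=\int_\sigma^1b(\omega)\frac{d\omega}\omega. \tag{14}$$

Reflection of $\mathbb Z$ is an isometry. So the convolution with kernel $(M_k-M_{-k})/2$, whose symbol is $ib$, has norm at most one.

Fix trigonometric polynomials $P:\mathbb T\to Y$ and $Q:\mathbb T\to Y^*$ of unit $L^2$ norm, for normalized measure. Write
$$\int_{\mathbb T}\langle Q(\varphi),P(\varphi-\psi)\rangle\,d\varphi=\sum_j\zeta_je^{-ij\psi},$$
which is a finite sum. Pair the convolution with the sequences $P(\varphi+t\omega)$ and $Q(\varphi+t\omega)$, restricted to $1\le t\le n$. Average over $\varphi$ and divide by $n$. By Cauchy–Schwarz,
$$\Big|\sum_j\zeta_j\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\frac{M_k-M_{-k}}2e^{-ijk\omega}\Big|\le1 .$$
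Fejér's theorem now gives $|\sum_j\zeta_jb(j\omega)|\le1$ for every $\omega$.

Integrate this against $d\omega/\omega$ on $[\sigma,1]$. For $j\ne0$, a change of variables gives
$$\Big|\int_\sigma^1b(j\omega)\frac{d\omega}\omega-\operatorname{sgn}(j)J\Big|\le2\ln|j| .$$
Therefore
$$|J|\,\Big|\sum_j\operatorname{sgn}(j)\zeta_j\Big|\le\ln\frac1\sigma+O_{P,Q}(1).$$
The supremum of $|\sum_j\operatorname{sgn}(j)\zeta_j|$ over $P$ and $Q$ is $h(Y)$. Together with (14), this proves the lemma. ∎

To finish, suppose that stable predictors have rate $r=c\kappa^{-1/\beta}$ at every large $\kappa$. Take $\rho=1-r/4$. By (9) and Lemma 5, each of them gives an $M\in\mathcal M$ with
$$\Lambda_\rho(M)\ge\ln\frac{(\kappa-1)r}{64C}=(\beta-1)\ln\frac1{1-\rho}-O(1).$$
Letting $\kappa\to\infty$ and applying Lemma 6 gives $\beta-1\le1/(\pi h(Y))$. ∎
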